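# Identifying the Class of Logics Subsumed by Conflict-Dependent Argumentation with Auxiliary Arguments

Claude

*Autonomous unpublished manuscript*

## Abstract

Which logics for reasoning from an inconsistent propositional knowledge base are instantiations of Dung's theory? We answer this question for sceptical inference and arbitrary conflict-dependent attack relations that are fixed independently of the knowledge base. We work under either of two conventions: supports are minimal and one atom is kept out of knowledge bases and queries, or supports need only be consistent. Three postulates characterise the logics captured under each of six standard semantics. Grounded, ideal and complete semantics give one class, preferred semantics a second, and stable and semi-stable semantics a third. The classes differ only in the scope of one postulate, which concerns disputes with two sides. In the first and third class, every deductively closed logic can be captured so that all extensions have consistent and closed outputs. With minimal supports, well-known logics separate the three classes. Inference from all maximal consistent subsets is in the second class but not in the first. Inference from Brewka's preferred subtheories is in the third class for every partial order, but outside the second for some partial orders.

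## 1. Introduction

An instantiation of Dung's (1995) theory builds arguments from a knowledge base, applies an attack relation, and accepts the conclusions found in every extension. It therefore defines a logic. Vesic (2013) asked which logics can be subsumed in this way. As a first step, he studied the instantiations whose extensions correspond to the maximal consistent subsets of the knowledge base. He also asked for a useful instantiation whose result cannot be described by an *operator*, that is, by a choice of subsets of the knowledge base.

Much is known about the logics produced by particular attack relations and by families of them (Cayrol, 1995; Gorogiannis & Hunter, 2011; Amgoud & Besnard, 2013; Arieli, Borg, & Straßer, 2021, 2023). We study the converse problem. Given a logic, is there *any* attack relation that produces it? Does the answer depend on the semantics? Does it change if extensions must have consistent and closed outputs?

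Following Vesic, we fix the attack relation once for all knowledge bases. We require it to be conflict-dependent, so that a consistent knowledge base generates no attacks. We also need arguments whose conclusions add nothing to the output. They are available if one atom is kept out of knowledge bases and queries, so that the logic is subsumed as a fragment of the instantiation. They are also available, with no spare atom, if supports are not required to be minimal.

Under these assumptions, Theorem 1 gives necessary and sufficient conditions for each of the six semantics considered by Vesic. Apart from two elementary conditions, there is a single obstacle. Roughly, a conclusion won by one side of a two-sided dispute must survive when that side loses no argument and its opponent gains none. The semantics differ in which conclusions are subject to this rule.

Section 2 fixes the notation, and Section 3 states the postulates and the theorem. Section 4 proves that the postulates are necessary, and Section 5 that they are sufficient. Section 6 classifies known logics and gives an instantiation that corresponds to no operator. Section 7 discusses related work and the limits of the result.

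## 2. Basics of Argumentation

Let $\mathcal L$ be a classical propositional language with countably infinitely many atoms. Fix an atom $z$, and let $\mathcal L_0$ be the set of formulae in which $z$ does not occur. A *knowledge base* is a finite set $\Sigma\subseteq\mathcal L_0$. We write $\mathtt{MC}(\Sigma)$ for the set of its maximal consistent subsets and $\mathtt{Free}(\Sigma)$ for their intersection. $\mathtt{Cn}(S)$ is the set of classical consequences of $S$ in $\mathcal L_0$.

**Definition 1** (Argument). *An argument is a pair $(\Phi,\alpha)$, where the support $\Phi\subseteq\mathcal L_0$ is finite and consistent, and $\Phi\vdash\alpha$. We consider two conventions.*

- *In the* minimal *convention, $\alpha\in\mathcal L$ and no proper subset of $\Phi$ entails $\alpha$. The argument is* auxiliary *if $z$ occurs in $\alpha$.*
- *In the* liberal *convention, $\alpha\in\mathcal L_0$ and $\Phi$ need not be minimal. The argument is* auxiliary *if $\Phi\neq\emptyset$ and $\alpha$ is a tautology.*

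*All other arguments are* ordinary.

The minimal convention uses the same notion of argument as Vesic (2013). In the liberal convention, $z$ plays no role. Unless a convention is named, our statements hold for both.

A *support* is a set that is the support of some argument. In the minimal convention, these are the finite consistent sets in which no formula follows from the others. We use two elementary facts.

- **(S1)** Every finite consistent $S\subseteq\mathcal L_0$ contains a logically equivalent support, called a *basis* of $S$. Every $\alpha\in\mathtt{Cn}(S)$ has an ordinary argument with support contained in $S$.
- **(S2)** Every non-empty support $\Phi$ is the support of infinitely many auxiliary arguments.

For (S2) in the minimal convention, take the conclusions $(\bigwedge\Phi)\vee z\vee\dots\vee z$. A subset of $\Phi$ entails such a formula only if it entails $\bigwedge\Phi$.

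Two supports *clash* if their union is inconsistent. The next notion is due to Amgoud and Besnard (2009).

**Definition 2** (Conflict-dependent). *An attack relation is a binary relation $\mathcal R$ on the set of all arguments. It is* conflict-dependent *if the supports of $a$ and $b$ clash whenever $a\mathcal Rb$.*

Let $\mathtt{Arg}(\Sigma)$ be the set of arguments with support contained in $\Sigma$. The argumentation system $\mathcal F(\Sigma)$ is the restriction of $\mathcal R$ to this set.

**Definition 3** (Acceptability semantics). *A set of arguments* defends *an argument if it attacks all its attackers. It is* admissible *if it is conflict-free (it contains no attack) and defends its members. It is*

- complete *($c$) if it is admissible and contains everything it defends;*
- grounded *($g$) if it is the least complete set;*
- preferred *($p$) if it is a maximal admissible set;*
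- ideal *($i$) if it is the largest admissible set contained in all preferred sets;*
- stable *($s$) if it is conflict-free and attacks every other argument;*
- semi-stable *($ss$) if it is complete, and its union with the arguments it attacks is maximal among such unions for complete sets.*

We use the following standard facts, which hold for infinite systems too (Dung, 1995; Caminada, 2006; Dung, Mancarella, & Toni, 2007). Extensions of all six kinds are complete. Every admissible set is contained in a preferred extension. Stable extensions are preferred. If a stable extension exists, the stable and semi-stable extensions coincide.

## 3. Defining the Problem Setting

The *output* $\mathtt{Out}(\mathcal E)$ of a set of arguments is the set of its conclusions that belong to $\mathcal L_0$. Under a conflict-dependent relation, arguments with empty support are unattacked. Hence, in both conventions, the output of a complete extension is the set of conclusions of its ordinary arguments.

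**Definition 4** (Capturing a logic). *A* logic *is a function $C$ that maps each knowledge base to a subset of $\mathcal L_0$. It is* closed *if $C(\Sigma)=\mathtt{Cn}(C(\Sigma))$ for all $\Sigma$.*

*An attack relation* captures *$C$ under semantics $x$ if it is conflict-dependent and, for every $\Sigma$, the system $\mathcal F(\Sigma)$ has an $x$-extension and*
$$C(\Sigma)=\bigcap\{\mathtt{Out}(\mathcal E)\mid \mathcal E\text{ is an }x\text{-extension of }\mathcal F(\Sigma)\}.$$
*It does so* rationally *if all these outputs are consistent and closed under $\mathtt{Cn}$.*

Rationality here means the consistency and closure postulates of Caminada and Amgoud (2007). We do not require closure under sub-arguments.

### 3.1 Disputes and Shifts

**Definition 5** (Dispute). *$D(\Sigma)$ is the set of supports contained in $\Sigma$ that clash with some support contained in $\Sigma$. We regard it as a graph whose edges are the clashes. A non-empty set of this form is a* dispute. *A knowledge base is* two-sided *if it has exactly two maximal consistent subsets.*

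**Proposition 1.** *Let $\Sigma$ be a knowledge base.*

1. *A support $\Phi\subseteq\Sigma$ is in $D(\Sigma)$ if and only if $\Phi\not\subseteq\mathtt{Free}(\Sigma)$. In that case it clashes with a basis of some member of $\mathtt{MC}(\Sigma)$.*
2. *$D(\Sigma)$ is empty if $|\mathtt{MC}(\Sigma)|=1$, and connected otherwise.*
3. *If $\Sigma$ is two-sided and $\mathtt{MC}(\Sigma)=\{M,N\}$, then $D(\Sigma)$ is complete bipartite. One side, written $[M]$, consists of the supports contained in $M$ but not in $N$. The other side $[N]$ is defined symmetrically.*
4. *Bases of any three distinct members of $\mathtt{MC}(\Sigma)$ form a triangle in $D(\Sigma)$.*

*Proof.* A subset of $\Sigma$ is consistent exactly when it is contained in a member of $\mathtt{MC}(\Sigma)$. This gives everything except connectedness. Let $\Phi_1,\Phi_2\in D(\Sigma)$ have neighbours $\Psi_1,\Psi_2$. Either $\Phi_1$ and $\Phi_2$ clash, or a basis of $\Phi_1\cup\Phi_2$ clashes with both $\Psi_1$ and $\Psi_2$. □

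The central notion of the paper is a change of knowledge base that can only help one of two sides.

**Definition 6** (Shift). *A pair $(\Sigma,\Sigma')$ of knowledge bases is a* shift from $N$ to $M$ *if $\Sigma\cap\Sigma'$ is two-sided, $\mathtt{MC}(\Sigma\cap\Sigma')=\{M,N\}$, and*

- *every support contained in $\Sigma$ and inconsistent with $N$ is contained in $\Sigma'$;*
- *every support contained in $\Sigma'$ and inconsistent with $M$ is contained in $\Sigma$.*

*This shift* favours *the supports on the side $[M]$ of $D(\Sigma\cap\Sigma')$.*

Thus, in passing from $\Sigma$ to $\Sigma'$, no argument against $N$ is lost and no argument against $M$ is gained. The *reversed* pair $(\Sigma',\Sigma)$ is a shift from $M$ to $N$.

**Example 1.** *Let $\Sigma=\{p\wedge q,\ p\wedge r,\ \neg p\wedge q,\ \neg p\wedge r\}$. Deleting $\neg p\wedge r$ is a shift from $\{\neg p\wedge q\}$ to $\{p\wedge q,\ p\wedge r\}$.*

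**Proposition 2.** *Let $(\Sigma,\Sigma')$ be a shift from $N$ to $M$.*

1. *It favours exactly the supports contained in $\Sigma$ that are inconsistent with $N$.*
2. *Exactly one $K\in\mathtt{MC}(\Sigma)$ does not contain $N$. Moreover, $K\cap\Sigma'=M$, and $(K\setminus M)\cup N$ is consistent.*
3. *If $\Sigma$ is two-sided, the favoured supports form the side $[K]$ of $D(\Sigma)$.*

*Proof.* (1) Such a support is a consistent subset of $\Sigma\cap\Sigma'$ that is not contained in $N$. It is therefore contained in $M$. The converse follows from the maximality of $N$.

(2) A member of $\mathtt{MC}(\Sigma)$ that extends $M$ does not contain $N$. Conversely, let $K\in\mathtt{MC}(\Sigma)$ not contain $N$. A basis of $K$ is inconsistent with $N$, so it is contained in $M$ by (1). Hence $K\subseteq\Sigma\cap\mathtt{Cn}(M)$, and maximality gives equality. So $K$ is unique and contains $M$, and $K\cap\Sigma'=M$ by the maximality of $M$. Favoured supports are non-empty subsets of $M$. A basis of $K\setminus M$ is therefore not favoured, and by (1) it is consistent with $N$.

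(3) Only the other member of $\mathtt{MC}(\Sigma)$ contains $N$. So a support contained in $\Sigma$ is consistent with $N$ exactly when it is contained in that member. □

### 3.2 The Postulates and the Main Result

**Definition 7** (Persistent). *Let $C$ be a logic. A conclusion $\alpha\in C(\Sigma)$ is* persistent *at $\Sigma$ if there is an argument $(\Phi,\alpha)\in\mathtt{Arg}(\Sigma)$ such that $\alpha\in C(\Sigma')$ for every shift $(\Sigma,\Sigma')$ that favours $\Phi$.*

Each of the following postulates ranges over all knowledge bases.

- **(Bounds)** $\mathtt{Cn}(\mathtt{Free}(\Sigma))\subseteq C(\Sigma)\subseteq\bigcup_{M\in\mathtt{MC}(\Sigma)}\mathtt{Cn}(M)$.
- **(Relevance)** If $D(\Sigma)=D(\Sigma')$, then $C(\Sigma)\setminus\mathtt{Cn}(\mathtt{Free}(\Sigma))\subseteq C(\Sigma')$.
- **(P$_g$)** Every $\alpha\in C(\Sigma)$ is persistent at $\Sigma$.
- **(P$_p$)** Every $\alpha\in C(\Sigma)$ is persistent at $\Sigma$, except possibly when $\Sigma$ is two-sided and both members of $\mathtt{MC}(\Sigma)$ entail $\alpha$.
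- **(P$_s$)** If $\Sigma$ is two-sided and exactly one member of $\mathtt{MC}(\Sigma)$ entails $\alpha\in C(\Sigma)$, then $\alpha$ is persistent at $\Sigma$.

Note that (P$_g$) implies (P$_p$), which implies (P$_s$).

**Theorem 1.** *Under either convention of Definition 1, a logic $C$ is captured by some conflict-dependent attack relation*

1. *under grounded semantics if and only if it satisfies (Bounds), (Relevance) and (P$_g$), and likewise under ideal and under complete semantics;*
2. *under preferred semantics if and only if it satisfies (Bounds), (Relevance) and (P$_p$);*
3. *under stable semantics if and only if it satisfies (Bounds), (Relevance) and (P$_s$), and likewise under semi-stable semantics.*

*In cases 1 and 3, a closed logic that satisfies the postulates can be captured rationally.*

## 4. Properties of Captured Logics

In this section, $\mathcal R$ captures $C$ under one of the six semantics, denoted by $x$. The proofs do not use (S2).

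**Proposition 3.** *$C$ satisfies (Bounds) and (Relevance).*

*Proof.* The arguments of $\mathtt{Arg}(\mathtt{Free}(\Sigma))$ are isolated in $\mathcal F(\Sigma)$, so they belong to every extension. This gives the lower bound. The upper bound holds because an extension exists and supports are consistent.

The remaining arguments are those with support in $D(\Sigma)$. They form a subsystem that depends only on $D(\Sigma)$. The $x$-extensions of $\mathcal F(\Sigma)$ are the unions of $\mathtt{Arg}(\mathtt{Free}(\Sigma))$ with the $x$-extensions of this subsystem. If $\alpha\in C(\Sigma)\setminus\mathtt{Cn}(\mathtt{Free}(\Sigma))$, then every $x$-extension of the subsystem contains an argument for $\alpha$. This gives (Relevance). □

Persistence comes from a fixed-point property of bipartite systems.

**Proposition 4.** *Let $\sigma=(\Sigma,\Sigma')$ be a shift from $N$ to $M$. Let $\mathcal A$ and $\mathcal B$ be the sets of arguments with support on the sides $[M]$ and $[N]$ of $D(\Sigma\cap\Sigma')$, respectively. There are sets $G_\sigma\subseteq\mathcal A$ and $H_\sigma\subseteq\mathcal B$ such that*

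1. *$G_\sigma\cup H_\sigma\cup\mathtt{Arg}(\mathtt{Free}(\Sigma\cap\Sigma'))$ is a stable extension of $\mathcal F(\Sigma\cap\Sigma')$;*
2. *$H_\sigma$ is admissible in $\mathcal F(\Sigma)$ and attacks every member of $\mathcal A\setminus G_\sigma$;*
3. *$G_\sigma$ is contained in every complete extension of $\mathcal F(\Sigma')$.*

*Proof.* For $S\subseteq\mathcal A$, let $f(S)$ be the set of members of $\mathcal B$ not attacked by $S$. For $T\subseteq\mathcal B$, let $h(T)$ be the set of members of $\mathcal A$ not attacked by $T$. The map $h\circ f$ is monotone. By Tarski's (1955) theorem, it has a fixed point $G_\sigma$ contained in every $S$ with $h(f(S))\subseteq S$. Put $H_\sigma=f(G_\sigma)$, so that $G_\sigma=h(H_\sigma)$. There are no attacks within $\mathcal A$ or within $\mathcal B$, so these two equations give (1). They also show that $H_\sigma$ attacks every member of $\mathcal A\setminus G_\sigma$.

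An attacker of $H_\sigma$ in $\mathcal F(\Sigma)$ has a support inconsistent with $N$, so it is in $\mathcal A$ by Proposition 2(1). It is not in $G_\sigma$, and is therefore attacked by $H_\sigma$. This proves (2).

Let $\mathcal E$ be complete in $\mathcal F(\Sigma')$, let $S=\mathcal E\cap\mathcal A$, and let $a\in h(f(S))$. By Proposition 2(1) for the reversed shift, every attacker of $a$ in $\mathcal F(\Sigma')$ is in $\mathcal B$. It is not in $f(S)$, so $S$ attacks it. Hence $a\in\mathcal E$. Thus $h(f(S))\subseteq S$, and (3) follows. □

**Proposition 5.** *$C$ satisfies (P$_s$). If $x=p$, it satisfies (P$_p$). If $x\in\{g,i,c\}$, it satisfies (P$_g$).*

*Proof.* Let $\alpha\in C(\Sigma)$. Let $H$ be the union of the sets $H_\sigma$ over all shifts $\sigma$ with first component $\Sigma$. It suffices to find an argument $a\in\mathtt{Arg}(\Sigma)$ for $\alpha$ that $H$ does not attack. Indeed, if $\sigma=(\Sigma,\Sigma')$ favours the support of $a$, then $a\in G_\sigma$ by Proposition 4(2), and $\alpha\in C(\Sigma')$ by Proposition 4(3).

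Each $H_\sigma$ is contained in a preferred extension of $\mathcal F(\Sigma)$. So $H$ attacks no argument that belongs to all preferred extensions. If $x\in\{g,i,c\}$, the grounded or the ideal extension contains such an argument for $\alpha$. This proves (P$_g$).

Now let $x$ be arbitrary, let $\mathtt{MC}(\Sigma)=\{M,N\}$, and suppose that $N\nvdash\alpha$. The pair $\tau=(\Sigma,\Sigma)$ is a shift from $N$ to $M$. The stable extension in Proposition 4(1) contains an $x$-extension, and hence an argument for $\alpha$. Since $N\nvdash\alpha$, this argument is in $G_\tau$. It therefore belongs to all preferred extensions. This proves (P$_s$).

Finally, let $x=p$. Two-sided knowledge bases are covered by (P$_s$). If $|\mathtt{MC}(\Sigma)|=1$, no shift starts at $\Sigma$. Suppose that $|\mathtt{MC}(\Sigma)|\ge3$, and consider two shifts starting at $\Sigma$, from $N_1$ and from $N_2$. By Proposition 2(2), some member of $\mathtt{MC}(\Sigma)$ contains both $N_1$ and $N_2$. Hence $H$ is conflict-free. As a conflict-free union of admissible sets, it is admissible. A preferred extension containing $H$ supplies the required argument. □

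## 5. Constructing the Attack Relations

Throughout this section, $C$ satisfies (Bounds) and (Relevance). We build conflict-dependent relations $\mathcal R_0\subseteq\dots\subseteq\mathcal R_4$ and evaluate them on an arbitrary knowledge base $\Gamma$. The relations do not depend on $\Gamma$.

If $D(\Gamma)=\emptyset$, then $\mathcal F(\Gamma)$ has no attacks. Its only extension has output $\mathtt{Cn}(\mathtt{Free}(\Gamma))$, which equals $C(\Gamma)$ by (Bounds). We therefore assume that $D(\Gamma)\ne\emptyset$.

For a dispute $W$, put $C[W]=\bigcap\{C(\Sigma)\mid D(\Sigma)=W\}$. The two postulates give
$$C(\Gamma)=C[D(\Gamma)]\cup\mathtt{Cn}(\mathtt{Free}(\Gamma)).\tag{1}$$

Each dispute $W$ will receive auxiliary arguments, called tokens, that attack conclusions outside $C[W]$. The difficulty is that these tokens are also present in knowledge bases with other disputes. We first arrange for them to be defeated there, except where a shift leads to the other knowledge base. Persistence then deals with the exceptions.

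### 5.1 Detecting Shifts

Fix a dispute $W$, and let $X_0=\{\Phi\in W\mid\Phi\subseteq\Gamma\}$. Let $X_{n+1}$ consist of those $\Phi\in X_0$ such that, for every support $\Psi\subseteq\Gamma$ clashing with $\Phi$,

- $\Psi\in W$, and
- every $\Theta\in W$ clashing with $\Psi$ is in $X_n$.

This sequence is decreasing, and it is constant from $n=|W|$ on. Put $X(W,\Gamma)=X_{|W|}\cap D(\Gamma)$.

**Proposition 6.** *If $W=D(\Gamma)$, then $X(W,\Gamma)=W$. If $W=D(\Sigma)\neq D(\Gamma)$ and $X(W,\Gamma)\ne\emptyset$, then $(\Sigma,\Gamma)$ is a shift that favours exactly the members of $X(W,\Gamma)$.*

*Proof.* In the first case, $X_n=W$ for all $n$. In the second, write $X=X(W,\Gamma)$, and let $Y$ be the set of neighbours of members of $X$ in $D(\Gamma)$. Since $X_{|W|}=X_{|W|+1}$, we have $Y\subseteq W$, and every neighbour in $W$ of a member of $Y$ is in $X_{|W|}$. Such a neighbour is contained in $\Gamma$, so it is in $D(\Gamma)$, and hence in $X$. Thus $X\cup Y\subseteq D(\Sigma\cap\Gamma)$, and

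$(*)$ neighbours of $X$ in $D(\Gamma)$ lie in $Y$, and neighbours of $Y$ in $D(\Sigma)$ lie in $X$.

Suppose that $\Phi\in X\cap Y$. By $(*)$, a neighbour of $\Phi$ in either graph is contained in $\Sigma\cap\Gamma$. It is then a neighbour in both graphs, so it lies in $X\cap Y$. Connectedness gives $D(\Sigma)=X\cap Y=D(\Gamma)$, a contradiction. Hence $X\cap Y=\emptyset$.

By $(*)$ and connectedness, $X\cup Y=D(\Sigma\cap\Gamma)$, and every edge of this graph joins $X$ to $Y$. By Proposition 1, $\Sigma\cap\Gamma$ is two-sided, with sides $X=[M]$ and $Y=[N]$, say. Now $X$ contains a basis of $M$, and $Y$ contains a basis of $N$. Applying $(*)$ to these bases gives the two conditions of Definition 6. □

We compute the sets $X_n$ inside the argumentation system. There are countably many disputes, so (S2) lets us reserve pairwise distinct auxiliary arguments for all the names introduced in this section. For each dispute $W$, we reserve

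- $d(W,\Phi,n)$ with support $\Phi$, for $\Phi\in W$ and $0\le n\le|W|+1$;
- $o(W,\Psi,\Theta,n)$ with support $\Psi$, for clashing $\Psi,\Theta\in W$ and $0\le n\le|W|$;
- $e(W,\Psi)$ with support $\Psi$, for each non-empty support $\Psi\notin W$.

The relation $\mathcal R_0$ consists of the following attacks, for $0\le n\le|W|$:

- $d(W,\Theta,n)$ attacks $o(W,\Psi,\Theta,n)$;
- $o(W,\Psi,\Theta,n)$ and $e(W,\Psi)$ attack $d(W,\Phi,n+1)$ whenever $\Psi$ clashes with $\Phi$.

The arguments $t(W,\Phi)=d(W,\Phi,|W|+1)$ are the *tokens*. The other arguments just named are the *probes*. We write $\ell(W,\Phi)$ for the probe $d(W,\Phi,|W|)$.

No later step adds an attack on a probe. The attacks among probes are well-founded, so all complete extensions of $\mathcal F(\Gamma)$ contain the same set $\mathcal P$ of probes. A probe of $\mathtt{Arg}(\Gamma)$ is in $\mathcal P$ exactly when $\mathcal P$ does not attack it. In particular, $e(W,\Psi)\in\mathcal P$ exactly when $\Psi\subseteq\Gamma$. Induction on $n\le|W|$ gives
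$$d(W,\Phi,n)\in\mathcal P\iff\Phi\in X_n,$$
$$o(W,\Psi,\Theta,n)\in\mathcal P\iff\Psi\subseteq\Gamma\text{ and }\Theta\notin X_n.$$
Consequently, for $\Phi\in W\cap D(\Gamma)$,
$$\mathcal P\text{ does not attack }t(W,\Phi)\iff\Phi\in X(W,\Gamma)\iff\ell(W,\Phi)\in\mathcal P.\tag{2}$$

Call $t(W,\Phi)$ *live* if $\Phi\in X(W,\Gamma)$. The tokens of the dispute $D(\Gamma)$ are called *native*, and we write $T_\Gamma$ for the set of them. They are all live, by Proposition 6.

Unused auxiliary arguments, and tokens with support contained in $\mathtt{Free}(\Gamma)$, are isolated in $\mathcal F(\Gamma)$. They do not affect the output, and we omit them when describing extensions.

### 5.2 Grounded, Ideal and Complete Semantics

Obtain $\mathcal R_1$ from $\mathcal R_0$ by adding the following attacks:

- $t(W,\Psi)$ attacks an ordinary argument $(\Phi,\alpha)$ if $\Phi\in W$, $\Phi$ clashes with $\Psi$, and $\alpha\notin C[W]$.

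For a set $T$ of live tokens, let $\mathcal E(T)$ consist of $\mathcal P$, $T$, and the ordinary arguments of $\mathtt{Arg}(\Gamma)$ that $T$ does not attack.

**Proposition 7.**

1. *$\mathtt{Out}(\mathcal E(T_\Gamma))=C(\Gamma)$.*
2. *Let $(\Phi,\alpha)\in\mathtt{Arg}(\Gamma)$, with $\alpha\in C(\Gamma)\setminus\mathtt{Cn}(\mathtt{Free}(\Gamma))$. If $\alpha\in C(\Sigma)$ for every shift $(\Gamma,\Sigma)$ favouring $\Phi$, then no live token attacks $(\Phi,\alpha)$.*
3. *For every set $T$ of live tokens, $\mathtt{Out}(\mathcal E(T))$ contains all conclusions that are persistent at $\Gamma$.*

*Proof.* (1) The ordinary arguments with support contained in $\mathtt{Free}(\Gamma)$ are unattacked, and they contribute $\mathtt{Cn}(\mathtt{Free}(\Gamma))$. Any other ordinary argument escapes $T_\Gamma$ exactly when its conclusion is in $C[D(\Gamma)]$. Every member of $C[D(\Gamma)]$ has an ordinary argument, by (Bounds). Now apply Equation (1).

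(2) Suppose that a live token $t(W,\Psi)$ attacks $(\Phi,\alpha)$. Then $\alpha\notin C(\Sigma)$ for some $\Sigma$ with $D(\Sigma)=W$. By Equation (1), $W\ne D(\Gamma)$. By Proposition 6, $(\Sigma,\Gamma)$ is a shift favouring $\Psi$. The support $\Phi$ is contained in $\Sigma\cap\Gamma$ and clashes with $\Psi$, so the reversed shift favours $\Phi$. Hence $\alpha\in C(\Sigma)$, a contradiction.

(3) Every such output contains $\mathtt{Cn}(\mathtt{Free}(\Gamma))$. For the other persistent conclusions, apply (2). □

**Proposition 8.** *Under $\mathcal R_1$, the system $\mathcal F(\Gamma)$ has a unique complete extension, which is stable. Its output is contained in $C(\Gamma)$ and contains all conclusions persistent at $\Gamma$. Hence, if $C$ satisfies (P$_g$), then $\mathcal R_1$ captures $C$ under all six semantics, and it does so rationally if $C$ is closed.*

*Proof.* Tokens are attacked only by probes, and ordinary arguments only by tokens. So the only complete extension is $\mathcal E(T)$, where $T$ is the set of all live tokens, and it is stable. Since $T\supseteq T_\Gamma$, Proposition 7 gives both inclusions. If $C$ is closed, then $C(\Gamma)$ is consistent, because (Bounds) excludes contradictions. □

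### 5.3 Preferred Semantics

We now let the tokens of different disputes compete. Obtain $\mathcal R_2$ from $\mathcal R_1$ by adding the following attacks:

- $t(W,\Phi)$ and $t(W',\Psi)$ attack each other if $W\ne W'$ and $\Phi$ clashes with $\Psi$.

A *selection* is a maximal conflict-free set of live tokens. We say that an argument is *on* a side if its support belongs to that side.

**Proposition 9.** *Under $\mathcal R_2$, the preferred extensions of $\mathcal F(\Gamma)$ are the sets $\mathcal E(T)$ with $T$ a selection, and they are all stable. The set $T_\Gamma$ is a selection. If $\Gamma$ is two-sided, every other selection consists of all live tokens on one side of $D(\Gamma)$.*

*Proof.* Attacks between tokens are symmetric and irreflexive, so a selection $T$ attacks every live token outside it. Hence $\mathcal E(T)$ is stable.

Conversely, let $\mathcal E$ be complete, and extend the set of its live tokens to a selection $T$. Suppose that some $t\in T$ attacks an ordinary member of $\mathcal E$. Then $\mathcal E$ attacks $t$. Since $t$ is live, the attack comes from a token of $\mathcal E$, which is impossible as $T$ is conflict-free. So $\mathcal E\subseteq\mathcal E(T)$, and the first claim follows.

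The set $T_\Gamma$ is conflict-free. Every other live token has its support in $D(\Gamma)$, so a native token attacks it.

Let $\Gamma$ be two-sided. The live tokens on one side form a conflict-free set, so a selection confined to that side contains all of them. Suppose that a selection $T$ meets both sides. Since $D(\Gamma)$ is complete bipartite, all tokens of $T$ belong to the same dispute $W$. Then $X(W,\Gamma)$ contains two clashing supports. A shift never favours two clashing supports, so $W=D(\Gamma)$ by Proposition 6. Thus $T=T_\Gamma$. □

**Proposition 10.** *If $C$ satisfies (P$_s$) and $\Gamma$ is two-sided, then $C(\Gamma)$ is the intersection of the sets $\mathtt{Out}(\mathcal E(T))$ over all selections $T$. If $C$ satisfies (P$_p$), this holds for every $\Gamma$, and $\mathcal R_2$ captures $C$ under preferred semantics.*

*Proof.* By Propositions 7 and 9, the intersection is contained in $C(\Gamma)$ and contains all persistent conclusions. The remaining case is that of $\alpha\in C(\Gamma)$, where $\Gamma$ is two-sided and both members of $\mathtt{MC}(\Gamma)$ entail $\alpha$. A selection $T\ne T_\Gamma$ lies on one side, say $[M]$. It attacks no argument with support contained in $M$, so $\alpha\in\mathtt{Out}(\mathcal E(T))$. □

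### 5.4 Stable and Semi-Stable Semantics

When there are at least three maximal consistent subsets, an odd cycle can eliminate the unwanted selections. For each dispute $W$ and each ordered triangle $(\Psi_1,\Psi_2,\Psi_3)$ in $W$, reserve a *block* of four auxiliary arguments. These are $v_1,v_2,v_3$, with supports $\Psi_1,\Psi_2,\Psi_3$, and $u$, with support $\Psi_1$. Obtain $\mathcal R_3$ from $\mathcal R_2$ by adding, for each block, the attacks
$$v_1\to v_2\to v_3\to v_1,\qquad \ell(W,\Psi_2)\to u\to v_2,\qquad t(W,\Psi_1)\to v_2.$$

**Proposition 11.** *Apart from block arguments, the stable extensions of $\mathcal F(\Gamma)$ under $\mathcal R_3$ are as follows. If $\Gamma$ is two-sided, they are the sets $\mathcal E(T)$ with $T$ a selection. If $|\mathtt{MC}(\Gamma)|\ge3$, the only one is $\mathcal E(T_\Gamma)$. Hence, if $C$ satisfies (P$_s$), then $\mathcal R_3$ captures $C$ under stable and semi-stable semantics.*

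*Proof.* A block attacks nothing outside itself. So a stable extension consists of some $\mathcal E(T)$, with $T$ a selection, together with a stable extension of the *remainder* of each block. The remainder is the set of members of the block that are in $\mathtt{Arg}(\Gamma)$ and are not attacked by $\mathcal E(T)$.

If the remainder lacks some $v_j$, it is acyclic and has a stable extension. If it is the whole block, then $\{u,v_3\}$ is stable in it. The only other possibility is $\{v_1,v_2,v_3\}$, which has no stable extension. This happens exactly when
$$\Psi_1\cup\Psi_2\cup\Psi_3\subseteq\Gamma,\qquad \ell(W,\Psi_2)\in\mathcal P,\qquad t(W,\Psi_1)\notin T.$$

The first two conditions hold if $W=D(\Gamma)$. Conversely, suppose that they hold, and let $W=D(\Sigma)$. Then $X(W,\Gamma)\neq\emptyset$ by Equation (2). The graph $D(\Sigma\cap\Gamma)$ contains a triangle, so $(\Sigma,\Gamma)$ is not a shift. Proposition 6 gives $W=D(\Gamma)$.

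Thus a selection survives exactly when it contains the native token at every vertex of every triangle of $D(\Gamma)$. If $\Gamma$ is two-sided, there are no triangles. If $|\mathtt{MC}(\Gamma)|\ge3$, a surviving selection contains the native tokens at all bases of members of $\mathtt{MC}(\Gamma)$. By Proposition 1(1), these attack every live token that is not native. So $T_\Gamma$ is the only surviving selection.

The last claim follows from Propositions 7(1) and 10, since stable extensions always exist. □

### 5.5 Consistency and Closure

Suppose that $C$ is closed and satisfies (P$_s$). Consider each two-sided $\Sigma$ and each way of writing $\mathtt{MC}(\Sigma)=\{M,N\}$ such that $C(\Sigma)\not\subseteq\mathtt{Cn}(N)$. Choose a basis $\Psi$ of $M$, and let $\ell(D(\Sigma),\Psi)$ attack every ordinary argument on the side $[N]$ of $D(\Sigma)$. We call this set of attacks a *veto* with support $\Psi$. Obtain $\mathcal R_4$ by adding all vetoes to $\mathcal R_3$.

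The veto is *active* in $\Gamma$ if $\Psi\in X(D(\Sigma),\Gamma)$. Ordinary arguments attack nothing. So, by Equation (2), the stable extensions under $\mathcal R_4$ are obtained from those under $\mathcal R_3$ by deleting the targets of active vetoes.

**Proposition 12.** *If $C$ is closed and satisfies (P$_s$), then $\mathcal R_4$ captures $C$ rationally under stable and semi-stable semantics.*

*Proof.* We first prove the following claim.

$(\dagger)$ For each active veto with support $\Psi$, there is $\beta\in C(\Gamma)$ that is entailed by no support contained in $\Gamma$ and clashing with $\Psi$.

Let the veto come from $\Sigma$, $M$ and $N$, and take $\beta\in C(\Sigma)\setminus\mathtt{Cn}(N)$. Since $\Psi\in X(D(\Sigma),\Gamma)$, a support contained in $\Gamma$ that clashes with $\Psi$ is in $D(\Sigma)$. It is then contained in $N$, so it does not entail $\beta$. If $D(\Sigma)=D(\Gamma)$, then $\beta\in C(\Gamma)$ by (Relevance). Otherwise, $(\Sigma,\Gamma)$ is a shift favouring $\Psi$. By Proposition 2(3), it favours the whole side $[M]$ of $D(\Sigma)$, and thus the support of every argument for $\beta$ in $\mathtt{Arg}(\Sigma)$. So $\beta\in C(\Gamma)$ by (P$_s$). This proves $(\dagger)$.

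Next, we show that the extension obtained from $T_\Gamma$ still has output $C(\Gamma)$. The active vetoes have only finitely many different supports $\Psi$. Choose one $\beta_\Psi$ for each of them, as in $(\dagger)$. Let $\alpha\in C(\Gamma)\setminus\mathtt{Cn}(\mathtt{Free}(\Gamma))$. By closure and (Bounds), some support $\Theta\subseteq\Gamma$ entails $\alpha\wedge\bigwedge_\Psi\beta_\Psi$. It clashes with none of the $\Psi$. So an argument for $\alpha$ with support contained in $\Theta$ is the target of no active veto. By Equation (1), it is not attacked by $T_\Gamma$ either.

It remains to consider a two-sided $\Gamma$, now with $\mathtt{MC}(\Gamma)=\{M,N\}$, and a selection $T$ consisting of all live tokens on $[M]$. As $T$ contains the native tokens on $[M]$, the surviving ordinary arguments on $[N]$ have their conclusions in $C(\Gamma)$. By $(\dagger)$, an active veto with support in $[N]$ can exist only if $C(\Gamma)\not\subseteq\mathtt{Cn}(M)$, and symmetrically. There are two cases.

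- Let $C(\Gamma)\subseteq\mathtt{Cn}(M)$. No active veto has its support in $[N]$, so all ordinary arguments with support contained in $M$ survive. The output is $\mathtt{Cn}(M)$.
- Let $\gamma\in C(\Gamma)\setminus\mathtt{Cn}(M)$. Then $\Gamma$ itself supplies an active veto against all ordinary arguments on $[M]$, so the output is contained in $C(\Gamma)$. For each $\alpha\in C(\Gamma)$, the formula $\alpha\wedge\gamma\in C(\Gamma)$ is entailed by $N$ and not by $M$. Hence $C(\Gamma)\subseteq\mathtt{Cn}(N)$, and no active veto has its support in $[M]$. By (P$_s$), Proposition 2(3) and closure, $\alpha\in C(\Sigma)$ for every shift $(\Gamma,\Sigma)$ that favours a support in $[N]$. By Proposition 7(2), either $\mathtt{Free}(\Gamma)\vdash\alpha$ or the arguments for $\alpha$ on $[N]$ survive. The output is $C(\Gamma)$.

So every output is consistent, is closed and contains $C(\Gamma)$, and one output equals $C(\Gamma)$. □

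Theorem 1 now follows from Propositions 3, 5, 8, 10, 11 and 12.

## 6. Particular Logics

Many approaches to inconsistency reason from the best consistent subsets of the knowledge base.

**Definition 8** (Ranked logic). *A* ranking *is a total preorder $\sqsupseteq$ on the finite subsets of $\mathcal L_0$, with strict part $\sqsupset$, such that*

- *$S\sqsupset S'$ whenever $S\supsetneq S'$;*
- *$S\sqsupseteq S'$ if and only if $S\setminus S'\sqsupseteq S'\setminus S$.*

*For a non-empty set $\Omega$ of rankings, $C_\Omega(\Sigma)$ is the set of formulae entailed by every subset of $\Sigma$ that is best among the consistent subsets under some member of $\Omega$.*

Single rankings give inference from the consistent subsets of maximum cardinality (the *maxi-card* logic), its variants with positive weights, and lexicographic inference (Benferhat, Cayrol, Dubois, Lang, & Prade, 1993).

A linear order on $\mathcal L_0$ also defines a ranking. Of two sets, it prefers the one containing the greatest element of their symmetric difference. The best consistent subset is obtained by scanning $\Sigma$ downwards and keeping each formula that preserves consistency. Taking all linear extensions of a fixed partial order on $\mathcal L_0$ gives inference from Brewka's (1989) *preferred subtheories*. The empty order gives the *inevitable consequences* of Rescher and Manor (1970),
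$$U(\Sigma)=\bigcap_{M\in\mathtt{MC}(\Sigma)}\mathtt{Cn}(M).$$

**Proposition 13.** *Every logic $C_\Omega$ is captured rationally under stable and semi-stable semantics. If $|\Omega|=1$, it is also captured under preferred semantics.*

*Proof.* Best subsets are maximal consistent, so $C_\Omega$ is closed and satisfies (Bounds). First let $\Omega=\{\sqsupseteq\}$.

For (Relevance), put $Q=\bigcup D(\Sigma)$, and let $Z$ be the set of satisfiable formulae in $\Sigma\setminus Q$. A minimal inconsistent subset of $\Sigma$ with at least two elements splits into two clashing supports, so it lies in $Q$. Hence the best subsets of $\Sigma$ are the sets $K\cup Z$, with $K$ best in $Q$. Let $\alpha\in C_\Omega(\Sigma)\setminus\mathtt{Cn}(\mathtt{Free}(\Sigma))$. Each such $K\cup Z$ contains a support for $\alpha$. That support is in $D(\Sigma)$, so it is contained in $K$. Thus $\alpha\in C_\Omega(\Sigma')$ whenever $D(\Sigma')=D(\Sigma)$.

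For (P$_p$), consider a shift $(\Sigma,\Sigma')$ from $N$ to $M$. Let $K$ be as in Proposition 2(2), and put $\widetilde K=(K\setminus M)\cup N$. This set is consistent, and we have $K\setminus\widetilde K=M\setminus N$ and $\widetilde K\setminus K=N\setminus M$. So $K$ compares with $\widetilde K$ as $M$ compares with $N$. Applying this to the reversed shift, we see that if $M\sqsupset N$, then every best subset of $\Sigma'$ contains $M$.

Now let $\alpha\in C_\Omega(\Sigma)$, and take an argument $(\Phi,\alpha)$ with $\Phi$ contained in a best subset $K$ of $\Sigma$. If $M\sqsupset N$ for every shift that starts at $\Sigma$ and favours $\Phi$, then $\alpha$ is persistent. Otherwise, take such a shift with $N\sqsupseteq M$. The set $K$ does not contain $N$, so $\widetilde K$ is a second best subset, and it entails $\alpha$. If $\Sigma$ is two-sided, (P$_p$) requires nothing more.

Suppose that $|\mathtt{MC}(\Sigma)|\ge3$. Each formula of $\widetilde K$ lies in $K$ or in $N$, and hence in at least two members of $\mathtt{MC}(\Sigma)$. On the other hand, a support favoured by a shift from $N'$ to $M'$ starting at $\Sigma$ contains a formula of $M'\setminus N'$. That formula is inconsistent with $N'$, so it lies in only one member of $\mathtt{MC}(\Sigma)$. Therefore no support contained in $\widetilde K$ is favoured by such a shift, and $\alpha$ is persistent.

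Finally, a general $C_\Omega$ is an intersection of logics with a single ranking. Intersections preserve (Relevance). They also preserve (P$_s$), because by Proposition 2(3) all supports on one side of a two-sided knowledge base are favoured by the same shifts. Theorem 1 applies. □

**Proposition 14.** *In the minimal convention, the three classes of Theorem 1 form a strictly increasing chain.*

1. *$U$ is captured under preferred semantics, but not under grounded, ideal or complete semantics.*
2. *For some partial order, inference from preferred subtheories is captured under stable semantics, but not under preferred semantics.*

*Proof.* (1) Direct undercut is conflict-dependent, and its preferred extensions are the sets $\mathtt{Arg}(M)$ with $M\in\mathtt{MC}(\Sigma)$ (Vesic, 2013, Proposition 14). So it captures $U$.

In Example 1, we have $q\wedge r\in U(\Sigma)$. The two supports for this conclusion are $\{p\wedge q,\ p\wedge r\}$ and $\{\neg p\wedge q,\ \neg p\wedge r\}$. Deleting $\neg p\wedge r$ is a shift favouring the first, and deleting $p\wedge r$ is a shift favouring the second. After either deletion, $q\wedge r$ is no longer an inevitable consequence. So (P$_g$) fails.

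(2) Let $\varphi=p\wedge q$, $\psi=p\wedge\neg q$ and $\Sigma=\{\varphi,\psi,\neg\varphi,\neg\psi\}$. Let the only priorities be $\varphi>\neg\psi$ and $\psi>\neg\varphi$. In every linear extension, the greatest member of $\Sigma$ is $\varphi$ or $\psi$, so $p$ is inferred.

The non-empty supports contained in $\Sigma$ are the four singletons and $\{\neg\varphi,\neg\psi\}$. Only $\{\varphi\}$ and $\{\psi\}$ entail $p$, and only $\{\varphi\}$ is inconsistent with $\neg\varphi$. Hence $(\Sigma,\{\varphi,\neg\varphi\})$ is a shift favouring $\{\varphi\}$. But $p$ is not inferred from $\{\varphi,\neg\varphi\}$, whose members are incomparable. The case of $\{\psi\}$ is symmetric. So $p$ is not persistent at $\Sigma$, although $|\mathtt{MC}(\Sigma)|=3$, and (P$_p$) fails. The positive claim follows from Proposition 13. □

Although no grounded instantiation captures $U$, there is one that comes closest.

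**Corollary 1.** *In the minimal convention, let $U^\circ(\Sigma)$ be the set of inevitable consequences of $\Sigma$ that are persistent at $\Sigma$ with respect to $U$. Then $U^\circ$ is the strongest logic contained in $U$ that is captured under grounded semantics. It agrees with $U$ on every knowledge base that is not two-sided.*

*Proof.* Let $C\subseteq U$ be captured under grounded semantics. By Proposition 5, its conclusions are persistent with respect to $C$, and hence with respect to $U$. So $C\subseteq U^\circ$. By Proposition 14 and Theorem 1, $U$ satisfies (Bounds), (Relevance) and (P$_p$). By Proposition 8, the relation $\mathcal R_1$ built from $U$ captures a logic between $U^\circ$ and $U$, which must then be $U^\circ$. The last claim follows from (P$_p$). □

**Example 2.** *Let $\Sigma=\{p\wedge q,\ p\wedge\neg q\}$, and let $(\Sigma,\Sigma')$ be a shift. By Proposition 2(2) for the reversed shift, every member of $\mathtt{MC}(\Sigma')$ contains a member of $\Sigma$. So $p\in U^\circ(\Sigma)$. The unique extension under $\mathcal R_1$ therefore contains $(\{\chi\},p)$ for some $\chi\in\Sigma$, but it does not contain $(\{\chi\},\chi)$.*

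No operator describes this extension. We thus have an instantiation of the kind that Vesic (2013, Section 7) asked for. It has a single extension and draws only inevitable consequences. It draws all of them unless the knowledge base is two-sided.

Finally, we show that the spare atom cannot simply be removed from the minimal convention.

**Proposition 15.** *If supports are minimal and all conclusions must lie in $\mathcal L_0$, then no conflict-dependent relation captures the maxi-card logic under any of the six semantics.*

*Proof.* Suppose that one does. Let $\chi$ be $\neg p$ or $\neg\neg\neg p$. Apply Proposition 4 to the shift $\sigma=(\{p,\chi\},\{p,\chi\})$ from $\{p\}$ to $\{\chi\}$. Only tautologies are inferred from $\{p,\chi\}$, and no argument with support $\{\chi\}$ concludes a tautology. So $G_\sigma=\emptyset$, and $\mathtt{Arg}(\{p\})$ attacks every argument with support $\{\chi\}$.

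All non-empty supports contained in $\Sigma=\{p,\neg p,\neg\neg\neg p\}$ are singletons. Hence $\mathtt{Arg}(\{p\})$ is stable in $\mathcal F(\Sigma)$. It contains an extension of each of the six kinds, so $\neg p$ is not inferred from $\Sigma$. The maxi-card logic does infer it. □

## 7. Discussion, Related and Future Work

We identified the logics that conflict-dependent instantiations capture by sceptical inference when auxiliary arguments are available. Whether a logic belongs to one of the three classes can be checked from its conclusions, without searching for an attack relation. Under stable semantics the class is very large. Beyond (Bounds) and (Relevance), it only requires the persistence of one-sided conclusions of two-sided knowledge bases, and requiring consistent and closed outputs removes none of its closed members.

The question, and the treatment of the attack relation as fixed for all knowledge bases, come from Vesic (2013). Cayrol (1995) established the correspondence between stable extensions and maximal consistent subsets. Amgoud and Vesic (2010) and Modgil and Prakken (2013) obtained the preferred subtheories of stratified knowledge bases, and Bienvenu and Bourgaux (2020) obtained Pareto-optimal repairs using collective attacks. Vesic and van der Torre (2012) gave instantiations whose results differ from the maximal consistent subsets.

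The closest general results are those of Amgoud and Besnard (2013) and Arieli et al. (2021, 2023). The former relate extensions to consistent subsets of the knowledge base, for systems that satisfy postulates including closure under sub-arguments. The latter determine the entailments induced by given families of support-based attack rules, over general base logics, and find that the semantics fall into a single-extension group and a multiple-extension group. We use classical logic but quantify over all conflict-dependent relations. Proposition 14 shows that the second group then splits.

The use of auxiliary arguments to realise a prescribed behaviour comes from abstract argumentation (Dyrkolbotn, 2014; Dunne, Dvořák, Linsbichler, & Woltran, 2015; Giacomin, Linsbichler, & Woltran, 2016). There, attacks may be placed freely. Here one relation must serve all knowledge bases, and it may only join clashing supports. Persistence results from these two constraints. Proposition 4 uses the familiar analysis of bipartite systems (see Dunne, 2007). Proposition 14(1) is related to the problem of floating conclusions (Makinson & Schlechta, 1991). Schlechta (1993) proved an impossibility result of the same kind for directly sceptical inheritance.

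Our relations establish existence, and we do not offer them as natural accounts of what a counterargument is. Their extensions need not be closed under sub-arguments. Two questions remain open. The first is to identify the logics captured *rationally* under preferred semantics. The second concerns minimal supports with no spare atom. Our postulates are still necessary there, but Propositions 13 and 15 show that those for preferred and stable semantics are not sufficient.
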